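# THE COST OF IMPROVING ON SOLITARY ITEM INEQUALITIES BY LINEAR AND SEMIDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhowmik and Jayaswal described the convex hull of a 2-graphic knapsack set by solitary item inequalities. We show that these inequalities have integrality gap below 2 on every graphic knapsack set, and that no linear matrix inequality of subexponential order in the original variables lowers the constant 2. We also determine the trade-off. For $n$ items and $n^{10}\le m\le 2^n$, the worst-case gap of the best relaxation in the original variables is $2-\Theta((n^{-1}\log m)^{1/2})$ with $m$ linear inequalities, and $2-\Theta((n^{-1}\log m)^{1/3})$ with a linear matrix inequality of order $m$. The lower bounds come from graphic sets, and the upper bounds hold for all 0/1 knapsack sets. Finally, semidefinite relaxations of polynomial size need $\Omega(\sqrt{n/\log n})$ additional variables to reach a fixed gap below 2 on all graphic sets.

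**Key words.** Knapsack polytope, Graphic knapsack, Solitary item inequalities, Integrality gap, Spectrahedron

**MSC codes.** 90C10, 90C22

## 1. Introduction.

Items $N=\{1,\dots,n\}$ with weights $a_i$ and a capacity $b$ define the knapsack set $X=\{x\in\{0,1\}^n: ax\le b\}$ and its polytope $K=\operatorname{conv}(X)$. Wolsey [15] proposed a short description of $K$ for the *graphic* knapsack sets. Bhowmik and Jayaswal [3] showed that it is incomplete. They introduced at most $n$ *solitary item inequalities* and proved that these, with nonnegativity, describe $K$ for the smaller class of *2-graphic* sets. We ask how close any short list of constraints can come to $K$ on the whole graphic class. The constraints may depend on $a$ and $b$, but not on the profits.

The usual linear relaxation has integrality gap at most 2. With additional variables, polynomial size suffices for every fixed gap above 1 [4]. Bienstock and McClosky [5] asked whether this remains true in the original variables, and showed that inequalities with small integer coefficients can leave a gap near 2. The closest earlier result is the negative answer of Faenza and Sanità [9]. For a fixed gap below $27/25$, they proved that $n^{\Omega(\sqrt n)}$ linear inequalities may be needed. Our hard sets, like theirs, are built around identical light items and one heavy item.

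We know of no earlier bound of this kind for semidefinite constraints. Linear bounds do not carry over, since small semidefinite formulations can be hard to approximate by linear ones [6]. Methods that allow arbitrarily many additional variables, such as [11], cannot apply either, because of [4].

Section 2 finds the exact worst-case gap of the solitary item inequalities on $k$-graphic sets. Section 3 gives graphic sets on which gap $2-\varepsilon$, in the original variables, requires $2^{\Omega(\varepsilon^2n)}$ linear inequalities or a matrix inequality of order $2^{\Omega(\varepsilon^3n)}$. Section 4 matches both exponents on all knapsack sets for small $\varepsilon$, which yields the main result, Theorem 4.7. Section 5 extends the semidefinite bound, at a weaker rate, to relaxations with few additional variables.

## 2. Solitary item relaxation.

The data are integers with $0<a_1\le\dots\le a_n\le b$. We write $a(S)=\sum_{i\in S}a_i$, and likewise for other indexed families. The vector $\mathbf 1_S$ is the indicator of $S$, and logarithms have base 2. For real symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

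**Definition 2.1** (Relaxation and gap). *A semidefinite relaxation of $X$ of size $m$ is a set $Q=\{x\in\mathbb R^n:M(x)\succeq0\}\supseteq X$, where $M$ is an affine map into the symmetric matrices of order $m$. It is linear if $M$ is diagonal. A profit vector $\pi\ge0$ is normalized if $\max_{x\in X}\pi x=1$. The gap of $Q$ is*
$$\gamma(Q)=\sup\{\pi x: x\in Q,\ \pi\text{ normalized}\}.$$

Several constraints combine into one block diagonal constraint, so their sizes add. A second-order cone constraint $\|z\|_2\le z_0$ with $z\in\mathbb R^h$ has size $h+1$.

**Definition 2.2** (Solitary item inequality [3]). *Put $a_0=0$. Item $l$ is solitary if $2a_l\le b+1$ or $a_{l-1}+a_l\le b$. Its inequality is*
$$x_l+\sum_{j\ne l:\ a_j+a_l>b}x_j\le1. \tag{2.1}$$

These inequalities are valid for $X$ [3, Proposition 2.9]. Let $R$ be the set of all $x\ge0$ that satisfy them. Two items *conflict* if their total weight exceeds $b$, and a *clique* is a set of pairwise conflicting items. The next statement is essentially [3, Theorem 2.15].

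**Proposition 2.3.** *There are at most $n$ maximal cliques, and $x(H)\le1$ for every clique $H$ and every $x\in R$.*

*Proof.* Let $H$ be a maximal clique with least index $l$. An item that conflicts with $l$ conflicts with all other members of $H$, so it belongs to $H$. Thus $H$ is the support of (2.1). Since $l-1\notin H$, we have $a_{l-1}+a_l\le b$, so $l$ is solitary. ∎

Given a clique $H$, put
$$y_0=1-x(H),\quad b_0=b,\qquad y_j=x_j,\quad b_j=b-a_j\quad(j\in H).$$
For $x\in R$, the $y_j$ form a probability distribution on $H\cup\{0\}$. The *residual capacity* $\beta$ is the random variable $b_j$, where $j$ has this distribution. For $i\notin H$, the set $\{i\}\cup\{j\in H:b_j<a_i\}$ is a clique. Hence
$$x_i\le\Pr[\beta\ge a_i]\qquad(i\notin H). \tag{2.2}$$

**Definition 2.4** ($k$-graphic knapsack). *$X$ is $k$-graphic if, for some $t$ with $k\le t<n$,*

*(i) $a_k+a_{t+1}>b$, and*

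*(ii) $a_1+\dots+a_t\le b$.*

*It is graphic if it is $k$-graphic for some $k$.*

**Example 2.5.** For integers $1\le c\le\nu$, let $n=\nu+2$ and
$$X_{\nu,c}=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^{\nu}x_i+(c+1)x_{n-1}+(\nu+1)x_n\le\nu+c+1\Big\}.$$
This set is graphic, with $k=t=\nu+1$. Item $n$ leaves room for exactly $c$ of the unit items $[\nu]=\{1,\dots,\nu\}$. So for each $S\subseteq[\nu]$ with $|S|\ge c$, the profit vector defined by
$$\pi^Sx=\frac{x(S)+(|S|-c)x_n}{|S|} \tag{2.3}$$
is normalized.

**Proposition 2.6.** *If $X$ is $k$-graphic with $k\ge2$, then $\gamma(R)\le2-1/(k-1)$. Equality holds for $X_{k-1,1}$.*

*Proof.* Take $H=\{t+1,\dots,n\}$, a normalized $\pi$ and $x\in R$. Put $\pi_0=0$ and $L_j=\{i\le t:a_i\le b_j\}$. By (2.2),
$$\pi x\le\sum_{j\in H\cup\{0\}}y_j\big(\pi_j+\pi(L_j)\big).$$
Condition (ii) gives $\pi(L_j)\le1$. For $j\in H$, condition (i) gives $|L_j|\le k-1$. Each item of $L_j$ fits together with $j$, so $\pi_j\le1-\pi(L_j)/(k-1)$. This proves the bound.

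For $X_{\nu,1}$, the point $(1,\dots,1,0,1)$ lies in $R$ because its support contains no conflict. Its profit under $\pi^{[\nu]}$ is $2-1/\nu$. ∎

For $k=1$, the sets $L_j$ with $j\in H$ are empty and the same proof gives gap 1. Thus $\gamma(R)<2$ on every graphic set, and $k\le2$ recovers the exact descriptions of [3]. Next we show how expensive it is to lower the constant 2.

## 3. Lower bounds for graphic knapsack sets.

In this section, $S$ is a random subset of $[\nu]$ that contains each element independently with probability $p\in(0,1)$, and $1\le c\le\nu$. We show that a small relaxation of $X_{\nu,c}$ usually contains a point close to $(\mathbf 1_S,0,1)$.

### 3.1. Random subsums.

For linear inequalities, a Chernoff argument is enough.

**Proposition 3.1.** *Let $A_1,\dots,A_\nu,B_0,B_1$ be real numbers. Suppose that $A(T)\le B_0$ for all $T\subseteq[\nu]$, and $A(T)\le B_1$ whenever $|T|\le c$. Then*
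$$\Pr[A(S)>B_1+2pB_0]\le e^{-c}.$$

*Proof.* Replacing the negative $A_i$ by zero preserves the hypotheses and can only enlarge the event. Let $\tau$ be the $c$th largest $A_i$. If $\tau=0$, the event is empty.

Otherwise put $\alpha_i=\min(A_i/\tau,1)$. The $c$ largest terms give $B_1\ge c\tau+\sum_i\max(A_i-\tau,0)$, and $B_0\ge\tau\alpha([\nu])$. So the event implies $\alpha(S)>c+2p\,\alpha([\nu])$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E e^{\alpha(S)}\le e^{2p\alpha([\nu])}$. Markov's inequality finishes the proof. ∎

For matrices, the usual tail bounds [13] contain a term of order $\max_i\|A_i\|\log m$. We need $B_1$ itself in its place, with coefficient one. The next proposition achieves this at the price of replacing $p$ by $\sqrt p$.

Its proof treats a random matrix as a multiplication operator acting on polynomials of low degree. Bandeira et al. [2] develop this approach to matrix concentration. The decay estimate in Claim 3.3 is of the Combes–Thomas type [7].

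**Proposition 3.2.** *Let $A_1,\dots,A_\nu,B_1,G$ be symmetric matrices of order $m$ such that*

*(i) $A(T)\preceq B_1$ whenever $|T|\le c$, and*

*(ii) $\sum_i\sigma_iA_i\preceq G$ for all $\sigma\in\{-1,1\}^\nu$.*

*Then $\Pr[A(S)\not\preceq B_1+3\sqrt p\,G]\le m\,4^{-c-1}$.*

*Proof.* Averaging (ii) gives $G\succeq0$. Replacing $G$ by $G+\eta I$ for a small $\eta>0$ does not change the event, since there are finitely many $S$. After a congruence we may therefore assume $G=I$. Then $\|\sum_i\sigma_iA_i\|\le1$ for all $\sigma$.

Let $\mathcal F$ be the space of functions from subsets of $[\nu]$ to $\mathbb R^m$, with inner product $\langle f,g\rangle=\mathbb E f(S)^{\mathsf T}g(S)$. It is the tensor product of $\mathbb R^m$ with one two-dimensional space for each $i\in[\nu]$. Let $\xi_i$ be the indicator of $i\in S$, also viewed as a multiplication operator. Let $D_i=I-E_i$, where $E_i$ averages over the $i$th coordinate.

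On the $i$th factor, $\xi_i$ and $D_i$ are orthogonal projections of rank one with $\operatorname{tr}(\xi_iD_i)=1-p$. Their difference has trace 0, and its square has trace $2p$. Its eigenvalues are therefore $\pm\sqrt p$. Diagonalizing each factor shows that
$$V=\sum_iA_i\otimes(\xi_i-D_i)$$
is an orthogonal direct sum of the matrices $\sqrt p\sum_i\sigma_iA_i$. Hence $\|V\|\le\sqrt p$.

The functions $\chi_T=\prod_{i\in T}(\xi_i-p)$ form an orthogonal basis of the scalar functions. Also, $D_i\chi_T$ equals $\chi_T$ if $i\in T$, and 0 otherwise. So
$$U=B_1\otimes I-\sum_iA_i\otimes D_i$$
acts on $\mathbb R^m\otimes\chi_T$ as $B_1-A(T)$. Let $\mathcal F_j$ be the sum of these subspaces over $|T|\le j$. Then $U$ preserves each $\mathcal F_j$, and by (i) it is positive semidefinite on $\mathcal F_c$.

The operator $W=U-V+3\sqrt p\,I$ is multiplication by the matrix $W(S)=B_1+3\sqrt p\,I-A(S)$. It maps $\mathcal F_j$ into $\mathcal F_{j+1}$. Let $\Pi(S)$ be the orthogonal projection onto the span of the eigenvectors of $W(S)$ with negative eigenvalues. Let $\Pi$ be multiplication by $\Pi(S)$, and put
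$$\rho_j=\max\{\|\Pi f\|:f\in\mathcal F_j,\ \|f\|=1\}.$$

**Claim 3.3.** *$\rho_j\le\rho_{j+1}/2$ for $0\le j\le c$.*

*Proof.* Let $f$ attain $\rho_j$. It is an eigenvector of the compression of $\Pi$ to $\mathcal F_j$, so $\langle\Pi f,g\rangle=\rho_j^2\langle f,g\rangle$ for all $g\in\mathcal F_j$.

Write $Wf=g+h$, where $g\in\mathcal F_j$ and $h\in\mathcal F_{j+1}$ is orthogonal to $\mathcal F_j$. Only $V$ contributes to $h$, so $\|h\|\le\sqrt p$. Moreover $\langle f,g\rangle=\langle f,Wf\rangle\ge2\sqrt p$. Since $\Pi W\preceq0$,
$$0\ge\langle\Pi f,Wf\rangle=\rho_j^2\langle f,g\rangle+\langle\Pi f,\Pi h\rangle\ge\sqrt p\,\rho_j(2\rho_j-\rho_{j+1}).$$
The claim follows. □

Since $\rho_{c+1}\le1$, we obtain $\rho_0\le2^{-c-1}$. View the unit vectors $e_1,\dots,e_m$ of $\mathbb R^m$ as constant functions. Then
$$\Pr[W(S)\not\succeq0]\le\mathbb E\operatorname{tr}\Pi(S)=\sum_{l=1}^m\|\Pi e_l\|^2\le m\rho_0^2.\qquad∎$$

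### 3.2. Gap of a small relaxation.

**Theorem 3.4.** *Let $Q$ be a relaxation of $X_{\nu,c}$ of size $m$.*

*(i) If $Q$ is linear and $m\le2^{c-1}$, then $\gamma(Q)\ge2-9(c/\nu)^{1/2}$.*

*(ii) If $Q$ is semidefinite and $m\le4^c$, then $\gamma(Q)\ge2-14(c/\nu)^{1/3}$.*

*Proof.* Every gap is at least 1, so we may assume that the asserted bound exceeds 1. On the hyperplane $x_{n-1}=0$, write the map that defines $Q$ as
$$M(x)=(1-x_n)B_0+x_nB_1-\sum_{i=1}^\nu x_iA_i.$$
Since $X_{\nu,c}\subseteq Q$, we have $A(T)\preceq B_0$ for all $T\subseteq[\nu]$, and $A(T)\preceq B_1$ when $|T|\le c$.

In both cases we take $p=s/\nu$ for an integer $s$ with $c\le s<\nu$. An integer mean of a binomial distribution is also a median [10], so $\Pr[|S|\ge s]\ge1/2$.

(i) Let $s=\lceil\sqrt{c\nu}\,\rceil$. Apply Proposition 3.1 to each diagonal entry. Since $me^{-c}<1/2$, some $S$ with $|S|\ge s$ satisfies $A(S)\preceq B_1+2pB_0$. This says that $x=(\mathbf 1_S,0,1)/(1+2p)$ lies in $Q$. By (2.3),
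$$\pi^Sx=\frac{2-c/|S|}{1+2p}\ge2-4p-\frac cs\ge2-9(c/\nu)^{1/2}.$$

(ii) Let $s=\lceil c^{2/3}\nu^{1/3}\rceil$ and $G=2B_0-A([\nu])$. Every signed sum of the $A_i$ has the form $2A(T)-A([\nu])\preceq G$, so Proposition 3.2 applies. Since $m4^{-c-1}<1/2$, some $S$ with $|S|\ge s$ satisfies
$$A(S)+3\sqrt p\,A([\nu])\preceq B_1+6\sqrt p\,B_0.$$
This says that $x=(\mathbf 1_S+3\sqrt p\,\mathbf 1_{[\nu]},\,0,\,1)/(1+6\sqrt p)$ lies in $Q$. Using $p\le2(c/\nu)^{2/3}$, we get
$$\pi^Sx=\frac{2+3\sqrt p-c/|S|}{1+6\sqrt p}\ge2-9\sqrt p-\frac cs\ge2-14(c/\nu)^{1/3}.\qquad∎$$

*Remark 3.5.* Fix $0<\varepsilon<1$, and take $c=\lfloor(\varepsilon/15)^3\nu\rfloor$ with $\nu$ large. Then gap $2-\varepsilon$ requires size $2^{\Omega(\varepsilon^3n)}$. A convex quadratic or second-order cone constraint in $n$ variables can be written with size $O(n)$. Hence exponentially many such cuts are needed as well.

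## 4. Matching relaxations for all knapsack sets.

We now show that both exponents in Theorem 3.4 are best possible. Sums over $j$ below run over $H\cup\{0\}$.

**Proposition 4.1.** *Let $H$ be a clique, $L=N\setminus H$, $T\subseteq L$, $\theta\ge0$ and $q\in\{1,2\}$. The following convex constraints are valid for $K$:*
$$\Big(\sum_{i\in T}a_ix_i^q\Big)^{1/q}\le\sum_jy_j\min\{b_j,a(T)\}^{1/q}, \tag{4.1}$$
$$\sum_{i\in L:\ a_i>\theta}a_ix_i\le b\sum_{j:\ b_j>\theta}y_j. \tag{4.2}$$

*Proof.* At a point of $X$, one $y_j$ equals 1 and the others vanish. The selected items of $L$ then weigh at most $b_j$ in total. This gives both constraints on $X$, and convexity extends them to $K$. ∎

For $q=1$ and $a(T)\le b$, constraint (4.1) is a weight inequality of Weismantel [14], restricted to $T\cup H$. For $q=2$ it is a second-order cone constraint.

**Example 4.2** (Continued). For $X_{\nu,c}$ with $H=\{n-1,n\}$ and $T=[\nu]$, constraint (4.1) bounds $(x_1^q+\dots+x_\nu^q)^{1/q}$ by $\nu^{1/q}(1-x_n)+c^{1/q}x_n$.

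The next proposition selects the sets $T$ that we use.

**Proposition 4.3.** *Let $L\subseteq N$, and let $u,v$ be positive integers. There is a family $\mathcal T$ of at most $8n^22^{n/(uv)}$ subsets of $L$ such that, for every nonempty $S\subseteq L$, some $T\in\mathcal T$ satisfies*
$$a(S)\le2u\,a(S\cap T)\qquad\text{and}\qquad a(T)\le2v\,a(S\cap T).$$

*Proof.* Split $L$ into $u$ parts, possibly empty, of size at most $\lceil n/u\rceil$. Put $d=\lceil\log(2n)\rceil$.

For each $i\in L$, sort the items of its part with weights in $(2^{-d}a_i,a_i]$ into the $d$ classes $(2^{-h}a_i,2^{1-h}a_i]$, $1\le h\le d$. Cut each class into blocks of $v$ items and at most one smaller block. This gives at most $n/(uv)+1+d$ blocks. Put all unions of these blocks into $\mathcal T$. The size bound follows from $2^{d+1}\le8n$.

Given $S$, choose a part whose intersection $S'$ with $S$ has weight at least $a(S)/u$. Let $i$ be a heaviest item of $S'$. Among the blocks formed for $i$, let $T$ be the union of those that meet $S'$.

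The items of $S'\setminus T$ weigh at most $n2^{-d}a_i\le a(S')/2$ in total, which gives the first inequality. A block weighs at most $2v$ times as much as any one of its items, which gives the second. ∎

**Theorem 4.4.** *Let $X$ be any knapsack set with $n\ge2$ items, let $u$ be a positive integer, and let $q\in\{1,2\}$. Then $X$ has a relaxation $Q$ of size at most $10n^42^{n/u^{q+1}}$ with*
$$\gamma(Q)\le2-2^{-20}/u.$$
*It is linear for $q=1$. For $q=2$, it consists of linear and second-order cone constraints.*

*Proof.* Start with $R$ and $ax\le b$. For each maximal clique $H$, add all the inequalities (4.2), of which at most $n+2$ are distinct. Also add (4.1) for every $T$ in the family of Proposition 4.3, with $L=N\setminus H$ and $v=u^q$. Each constraint (4.1) has size at most $n$, so Proposition 2.3 gives the stated size.

Put $\varepsilon=2^{-20}/u$. Suppose, for a contradiction, that $\pi x>2-\varepsilon$ for some $x\in Q$ and some normalized $\pi$. The items with $\pi_j>1/2$ form a clique. Extend it to a maximal clique $H$, put $L=N\setminus H$, and let $\beta$ be the residual capacity.

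Let $f(s)$ be the largest profit of a subset of $L$ of weight at most $s$. A vertex of a fractional knapsack polytope has at most one fractional coordinate. This gives the standard bound
$$\pi z\le2f(s)\quad\text{if }z\in[0,1]^L,\ az\le s,\text{ and }z_i=0\text{ whenever }a_i>s. \tag{4.3}$$

**Claim 4.5.** *$\sum_{i\in L}\pi_ix_i>1-\varepsilon$ and $\mathbb Ef(\beta)\le2\varepsilon$.*

*Proof.* The first assertion follows from $x(H)\le1$ and $\pi_j\le1$.

For the second, write $x$ as a convex combination of vertices of $\{z\in[0,1]^n:az\le b\}$, and round each vertex down. This gives $x=x'+x''$ with $x'\in K$, $x''\ge0$ and $x''(N)\le1$. Thus $\pi x''>1-\varepsilon$. Since $\pi_i\le1/2$ on $L$,
$$\sum_{i\in L}\pi_ix_i''\le\sum_{i\in N}(1-\pi_i)x_i''<\varepsilon.$$
Hence $\sum_{j\in H}\pi_jx_j>1-2\varepsilon$. Now average the inequalities $f(b_0)\le1$ and $f(b_j)\le1-\pi_j$, $j\in H$, with the weights $y_j$. □

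**Claim 4.6.** *There is a set $S\subseteq L$ with $\pi(S)\ge1/2$ and $x_i\ge1/16$ for all $i\in S$.*

*Proof.* Let $\theta$ be the largest integer in $[0,b]$ with $f(\theta)\le1/16$. By Claim 4.5, $\Pr[\beta>\theta]\le32\varepsilon\le1/16$. Put
$$L_1=\{i\in L:a_i>\theta\},\qquad L_2=\{i\in L\setminus L_1:x_i<1/16\},\qquad S=L\setminus(L_1\cup L_2).$$

On $L_1$, (2.2) gives $x_i\le1/16$, and (4.2) gives $\sum_{L_1}a_ix_i\le b/16$. Apply (4.3) with $s=b$ to $16x$ restricted to $L_1$. It shows that $L_1$ contributes at most $1/8$ to $\pi x$.

The inequality $ax\le b$ gives $\sum_La_ix_i\le\mathbb E\beta\le\theta+b/16$. Put $\lambda=\theta/(\theta+b/16)$. On $L_2$, apply (4.3) to $\lambda x$ with $s=\theta$, and to $16(1-\lambda)x$ with $s=b$. It follows that $L_2$ contributes at most $1/8+1/8$.

By Claim 4.5, $\pi(S)\ge1-\varepsilon-3/8\ge1/2$. □

Let $a^*$ be the largest weight in $S$, and put $\phi(s)=\min\{1,s/a(S)\}$. By (2.2), $\Pr[\beta\ge a^*]\ge1/16$. For $s\ge a^*$, applying (4.3) to $\phi(s)\mathbf 1_S$ gives $\phi(s)\le4f(s)$. Since $\phi$ is nondecreasing,
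$$\mathbb E\phi(\beta)\le\mathbb E[\phi(\beta)\mid\beta\ge a^*]\le64\,\mathbb Ef(\beta)\le\eta,\qquad\text{where }\eta=128\varepsilon.$$
In particular, $\mathbb E\min\{\beta,a(S)\}\le\eta\,a(S)$ and $\Pr[\beta\ge a(S)]\le\eta$.

Take the set $T$ that Proposition 4.3 assigns to $S$, and put $\omega=a(S\cap T)>0$. The left side of (4.1) is at least $\omega^{1/q}/16$. To bound the right side, split according to whether $\beta\ge a(S)$, and use Jensen's inequality:
$$\mathbb E\big[\min\{\beta,a(T)\}^{1/q}\big]\le(\eta\,a(S))^{1/q}+\eta\,a(T)^{1/q}\le\big((2u\eta)^{1/q}+2u\eta\big)\omega^{1/q}.$$
Since $2u\eta=2^{-12}$, this is less than $\omega^{1/q}/16$. So $x$ violates (4.1), a contradiction. ∎

Let $\Gamma_{\rm lin}(n,m)$ be the maximum, over knapsack sets with $n$ items, of the infimum of the gaps of their linear relaxations of size at most $m$. Define $\Gamma_{\rm sdp}(n,m)$ in the same way for semidefinite relaxations.

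**Theorem 4.7.** *For $n\ge2$ and $n^{10}\le m\le2^n$,*
$$\Gamma_{\rm lin}(n,m)=2-\Theta\Big(\Big(\frac{\log m}{n}\Big)^{1/2}\Big),\qquad\Gamma_{\rm sdp}(n,m)=2-\Theta\Big(\Big(\frac{\log m}{n}\Big)^{1/3}\Big),$$
*with absolute implied constants. Both formulas remain true if the maximum is restricted to graphic sets.*

*Proof.* For the lower bounds, apply Theorem 3.4 with $\nu=n-2$ and $c=\lceil\log m\rceil+1$. If $c>\nu$, the trivial bound $\gamma\ge1$ suffices.

For the upper bounds, the range of $m$ forces $n\ge10$, so $10n^4\le\sqrt m$. Apply Theorem 4.4 with $u=\lceil(2n/\log m)^{1/(q+1)}\rceil$, for which $2^{n/u^{q+1}}\le\sqrt m$. ∎

## 5. Additional variables.

A relaxation *with $\ell$ additional variables* is a set $Q\supseteq X$ obtained by projecting
$$\widetilde Q=\{(x,w)\in\mathbb R^n\times\mathbb R^\ell:M(x,w)\succeq0\}$$
onto $x$. Its size is the order of $M$. Such a projection need not be definable by any matrix inequality in $x$ alone, so we eliminate $w$ approximately.

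**Proposition 5.1.** *Let $M$ have order $m$, and let $Q$ be the projection of $\widetilde Q$, with $\ell\ge1$. Suppose that $\widetilde Q$ is bounded, that $M(0,w)\succ0$ for some $w$, and that $-Q\subseteq3Q$. For every positive integer $d$, there is a set $Q'$, defined by a linear matrix inequality of order $m^d$ in $x$ alone, with*
$$Q\subseteq Q'\subseteq(1+5\ell/\sqrt d)\,Q.$$

*Proof.* The set $Q$ is unchanged by a congruence of $M$. It is also unchanged by a substitution $w\mapsto v+Ww+\Lambda x$ with $W$ invertible. We choose coordinates by maximizing a determinant, an idea familiar from John's ellipsoid and from Lewis [12].

**Claim 5.2.** *After such changes, $M(x,w)=I-A(x)-C(w)$, where $A$ is linear, $C(w)=\sum_jw_jC_j$ with $\sum_jC_j^2\preceq I$, and $\|w\|_2\le5\ell$ on $\widetilde Q$.*

*Proof.* Write $M_w=M(0,w)=M_0-C(w)$, and let $F=\{w:M_w\succeq0\}$. This set is compact, and $M_w\succ0$ on its interior. Consider pairs $(v,W)$, where $W$ is a square matrix with columns $W_1,\dots,W_\ell$, such that
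$$M_v\succ0,\qquad\sum_jC(W_j)M_v^{-1}C(W_j)\preceq M_v. \tag{5.1}$$
Such a pair exists with $W$ a small positive multiple of the identity. By the Cauchy–Schwarz inequality, (5.1) implies $v+Wu\in F$ whenever $\|u\|_2\le1$. A maximizing sequence for $|\det W|$ therefore has a limit point with $v$ interior to $F$, and the maximum is attained.

Change coordinates so that it is attained at $v=0$, $W=I$, with $M_0=I$. Then $\Sigma=\sum_jC_j^2\preceq I$. For a symmetric matrix $\Delta$ of order $\ell$ and $u\in\mathbb R^\ell$, put
$$\mathcal D(\Delta,u)=\sum_{i,j}\Delta_{ij}C_iC_j+\sum_jC_jC(u)C_j+C(u).$$
At $v=su$ and $W=(I+s\Delta)^{1/2}$, the left side minus the right side of the second condition in (5.1) is $\Sigma-I+s\mathcal D(\Delta,u)+O(s^2)$. If $\mathcal D(\Delta,u)\prec I-\Sigma$, this pair satisfies (5.1) for small $s>0$. Maximality then gives $\operatorname{tr}\Delta\le0$.

The semidefinite program $\sup\{\operatorname{tr}\Delta:\mathcal D(\Delta,u)\preceq I-\Sigma\}$ has the feasible point $(0,0)$ and the strictly feasible point $(-I,0)$. Its value is thus 0. By strong duality, there is $Y\succeq0$ with $\operatorname{tr}(Y(I-\Sigma))=0$ and $\operatorname{tr}(Y\mathcal D(\Delta,u))=\operatorname{tr}\Delta$ for all $\Delta,u$. With $Z=Y+\sum_jC_jYC_j$, these identities give
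$$\operatorname{tr}(YC_iC_j)=\delta_{ij},\qquad\operatorname{tr}Y=\ell,\qquad\operatorname{tr}(ZC_j)=0,\qquad\operatorname{tr}Z=2\ell.$$
By the first of them, a substitution $w\mapsto w+\Lambda x$ makes $\operatorname{tr}(YC_jA(x))=0$ for all $j$ and $x$.

The affine function $g(x)=\operatorname{tr}(ZM(x,w))$ does not depend on $w$. It is nonnegative on $Q$, and $g(0)=2\ell$. For $x\in Q$ we have $-x/3\in Q$, so $g(x)=4g(0)-3g(-x/3)\le8\ell$.

Now let $(x,w)\in\widetilde Q$, write $M=M(x,w)$, and let $\|u\|_2=1$. Cauchy–Schwarz gives $\|C(u)\|\le1$ and $C(u)YC(u)\preceq\sum_jC_jYC_j$. Since $(I+C(u))Y(I+C(u))\succeq0$ and $M\succeq0$, it follows that $-2\operatorname{tr}(YC(u)M)\le g(x)$. Therefore
$$u^{\mathsf T}w=\operatorname{tr}\big(YC(u)(I-M)\big)\le\ell+g(x)/2\le5\ell.\qquad\square$$

For a matrix $E$ of order $m$, define
$$\overline E=\frac1d\sum_{h=1}^dI^{\otimes(h-1)}\otimes E\otimes I^{\otimes(d-h)}.$$
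This linear map preserves positive semidefiniteness and sends the identity to the identity. Put $r=5\ell/\sqrt d$ and
$$Q'=\Big\{x:\ \overline{A(x)}\preceq\Big(1+\frac r2\Big)I+\frac{rd}2\sum_j\big(\overline{C_j}\big)^2\Big\}. \tag{5.2}$$

If $(x,w)\in\widetilde Q$, then $\overline{A(x)}\preceq I-\sum_jw_j\overline{C_j}$. Also
$$-w_j\overline{C_j}\preceq\frac{rd}2\big(\overline{C_j}\big)^2+\frac{w_j^2}{2rd}I,$$
and $\|w\|_2^2\le r^2d$ by Claim 5.2. Hence $Q\subseteq Q'$.

Conversely, suppose that $x/(1+r)\notin Q$. Since $F$ is bounded, the span of the $C_j$ contains no nonzero positive semidefinite matrix. Its sum with the positive semidefinite cone is therefore closed, and this sum does not contain $I-A(x)/(1+r)$. Separation gives $P\succeq0$ with
$$\operatorname{tr}P=1,\qquad\operatorname{tr}(PC_j)=0\ \text{ for all }j,\qquad\operatorname{tr}(PA(x))>1+r.$$
Take the trace of both sides of the inequality in (5.2) against $P^{\otimes d}$. The left side gives $\operatorname{tr}(PA(x))$. The cross terms in $(\overline{C_j})^2$ vanish, so the right side gives $1+r/2+(r/2)\operatorname{tr}(P\Sigma)\le1+r$. Thus $x\notin Q'$. ∎

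**Theorem 5.3.** *Let $m\ge n\ge3$ and $\ell\ge1$. There is a graphic knapsack set with $n$ items for which every semidefinite relaxation $Q$ of size at most $m$ with $\ell$ additional variables satisfies*
$$\gamma(Q)\ge2-45\Big(\frac{\ell^2\log m}{n}\Big)^{1/5}.$$

*Proof.* Put $\varepsilon=(\ell^2n^{-1}\log m)^{1/5}$. We may assume $\varepsilon\le1/45$, and then $\ell\le n$. Let
$$\nu=n-2,\qquad d=\lceil\ell^2/\varepsilon^2\rceil,\qquad c=\lceil2d\log m\rceil.$$
Then $c\le5\varepsilon^3n\le15\varepsilon^3\nu\le\nu$, and we take the set $X_{\nu,c}$. Its first $n-1$ items fit together, so $[0,1/2]^n\subseteq K$.

Given $Q$, choose $\omega$ so that every point of $X_{\nu,c}$ has a lift $w$ with all $|w_j|<\omega$. For $\eta>0$, let $Q_\eta$ be the projection of the set defined by
$$M(x,w)+\eta I\succeq0,\qquad0\le x_i\le1,\qquad|w_j|\le\omega.$$
This relaxation has size at most $5m\le m^4$. After the origin is moved to $x^0=(1/4,\dots,1/4)$, it satisfies the hypotheses of Proposition 5.1.

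We obtain a relaxation $Q'$ without additional variables, of size at most $m^{4d}\le4^c$, with
$$Q'\subseteq(1+5\varepsilon)Q_\eta-5\varepsilon x^0.$$
Profit vectors are nonnegative, so Theorem 3.4(ii) gives
$$(1+5\varepsilon)\gamma(Q_\eta)\ge\gamma(Q')\ge2-35\varepsilon.$$
Hence $\gamma(Q_\eta)\ge2-45\varepsilon$. As $\eta\to0$, the compact sets $Q_\eta$ decrease to a subset of $Q$. The normalized profit vectors also form a compact set, so the bound passes to $Q$. ∎

*Remark 5.4.* By Theorem 5.3, semidefinite relaxations of polynomial size with a fixed gap below 2 on all graphic sets need $\Omega(\sqrt{n/\log n})$ additional variables. For linear relaxations, exact elimination leaves at most $(m+1)^{\ell+1}$ inequalities, a count used by Conforti, Di Summa and Faenza [8]. Theorem 3.4(i) then gives $\Omega(n/\log n)$. Balas's formulation [1] describes $\operatorname{conv}(X_{\nu,c})$ exactly with $O(n)$ variables and constraints. We do not know whether the square root in the semidefinite bound can be removed.
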